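# A Short Proof of the Covering Number Bound for Reinforcement Learning with Known Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for kernel-based reinforcement learning (RL) depend on the covering number of a class of optimistic $Q$-functions. Cioba et al. (2026) bound this number for kernels invariant under a finite group $G$, with explicit dependence on $|G|$. We give a short proof of their theorem. One random function, drawn independently of the data, is close to any given $Q$-function with a probability that can be read off from a diagonal determinant. This estimate replaces the three nets and two covering lemmas of the earlier proof. It also removes both logarithmic factors from the bound and gives explicit constants.

## 1 INTRODUCTION

Optimistic value iteration regresses on targets that were themselves computed from the data. Its confidence bounds must therefore hold for every value function the algorithm might produce. The cost of this uniformity is the logarithm of a covering number, which enters the regret in both linear and kernel models (Jin et al., 2020; Yang et al., 2020).

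A known symmetry can lower this cost. Let $\mathcal N(\epsilon,B,R,G)$ be the $\epsilon$-covering number of the optimistic $Q$-functions built from a $G$-invariant kernel, with predictor norm at most $R$ and bonus multiplier at most $B$. The main theorem of Cioba et al. (2026, Theorem 1) states that, under polynomial eigendecay of order $p$,

$$
\log\mathcal N(\epsilon,B,R,G)=\mathcal O\!\left(\Big(\frac{R^2}{\epsilon^2|G|^p}\Big)^{\frac1{p-1}}\Big(1+\log\frac R\epsilon\Big)+\Big(\frac{B^2}{\epsilon^2|G|^p}\Big)^{\frac2{p-1}}\Big(1+\log\frac B\epsilon\Big)\right). \tag{1}
$$

Do the two terms require separate arguments? We show that they do not. After truncation, the predictor is described by a matrix with one row and the bonus by a square matrix. The same volume ratio handles both.

**Contributions:**

1. We derive (1) from one elementary lemma, whose proof takes a few lines. No covering estimate is cited, not even for Euclidean balls.
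2. The proof gives a stronger bound, with no logarithms and with explicit constants, for all $\epsilon,B,R>0$.
3. We make explicit a bound on eigenfunctions that the original proof uses, and show by example that (1) can fail if only the eigenvalues are controlled.

## 2 RELATED WORK

**Covering Numbers in RL.** Jin et al. (2020) cover linear optimistic value functions, absorbing the bonus multiplier into a matrix parameter. The closest earlier argument is that of Yang et al. (2020, Lemmas D.2 and D.3), who treat kernels. They cover predictors and bonuses separately. For the bonuses, they write each one as a seminorm of the feature vector, truncate the features, and cover the resulting quadratic forms at scale $\epsilon^2$ in Frobenius norm. We borrow the absorption of the multiplier, the seminorm representation and the truncation from these two papers.

Vakili and Olkhovskaya (2023) adapt this scheme to track the size of the domain, and Cioba et al. (2026) to track $|G|$. Pavlovic et al. (2026) also rely on the derivation of Yang et al., quoting its rate without displaying the logarithms.

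**Metric Entropy.** Bounding packings by volume is classical (Kolmogorov and Tikhomirov, 1959), as is the link between entropy and the probability of small balls (e.g., Kuelbs and Li, 1993). Williamson et al. (2001) rescale Mercer features by a diagonal operator to bound the entropy of kernel predictors. Takhanov (2022) gives further spectral bounds and discusses why sup-norm bounds need information on eigenfunctions. Our contribution is to apply a diagonal rescaling to the operator-norm ball of matrices, which treats predictors and bonuses at once.

**Invariant Kernel Methods.** Kernels obtained by averaging over a group are studied by Haasdonk and Burkhardt (2007). Brown et al. (2024) bound their information gain, in the line of the spectral estimates of Seeger et al. (2008) and Vakili et al. (2021).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

We use the setting and notation of Cioba et al. (2026). Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. A *contraction* is a matrix of norm at most one.

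### 3.1 Kernel-Based RL with Symmetries

Consider an episodic Markov decision process with horizon $H$ and state-action space $\mathcal Z\subset\mathbb R^d$, played for $T$ episodes. A finite group $G\le O(d)$ acts on $\mathcal Z$. Averaging a positive definite inner product kernel $k$ gives the invariant kernel $k_G(z,z')=|G|^{-1}\sum_{g\in G}k(gz,z')$. We write its Mercer expansion as

$$
k_G(z,z')=\langle\Phi(z),\Phi(z')\rangle,\qquad \Phi(z)=\big(\sqrt{\lambda_m}\,\phi_m(z)\big)_{m\ge1}\in\ell^2 .
$$

The unit ball of its reproducing kernel Hilbert space (RKHS) $\mathcal H_{k_G}$ consists of the functions $\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le1$. This description holds for any feature map of the kernel (Steinwart and Christmann, 2008, Theorem 4.21).

### 3.2 Main Technical Assumption

**Assumption 1 (Eigendecay Profile).** There are constants $C>0$ and $p>1$ such that

$$
\lambda_m\phi_m(z)^2\le C\,(m|G|)^{-p}\qquad\text{for all } m\ge1,\ z\in\mathcal Z .
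$$

This is the hypothesis that the proof in Cioba et al. (2026) uses. Their Assumption 2 displays only $\lambda_m=\mathcal O((m|G|)^{-p})$. The first inequality in the proof of their Lemma 2, however, is the pointwise bound above, and the sum that follows it requires $p>1$. Appendix C shows that eigenvalue decay alone does not imply (1).

### 3.3 LSVI Algorithm

Kernel optimistic least-squares value iteration (KOVI; Yang et al., 2020) adds an exploration bonus to a kernel ridge predictor. For inputs $z_1,\dots,z_t$ and regularization $\lambda>0$, the bonus is

$$
b(z)=\big(k_G(z,z)-k_t(z)^\top(K_t+\lambda I)^{-1}k_t(z)\big)^{1/2},
$$

where $k_t(z)=[k_G(z_i,z)]_{i\le t}$ and $K_t=[k_G(z_i,z_j)]_{i,j\le t}$. At a fixed step $h\le H$, the algorithm acts greedily with respect to a function

$$
Q(z)=\operatorname{clip}\big(Q_0(z)+\beta b(z)\big), \tag{2}
$$

where $Q_0\in\mathcal H_{k_G}$ and $\operatorname{clip}$ is the projection onto $[0,H-h+1]$.

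## 4 THEORETICAL ANALYSIS

### 4.1 Information Gain

Let $\Gamma_{k_G}(T)$ be the supremum of $\log\det(I+\lambda^{-1}K_T)$ over all choices of $T$ inputs. The following estimate is of a known type (cf. Brown et al., 2024). It is needed only in Section 4.3, and we prove it in Appendix B.

**Lemma 1.** *Under Assumption 1, with $I_p=\int_0^\infty\log(1+x^{-p})\,dx<\infty$,*

$$
\Gamma_{k_G}(T)\le \frac{I_p\,(CT/\lambda)^{1/p}}{|G|}.
$$

### 4.2 Covering Number of Function Class

Let $\mathcal Q(B,R)$ be the class of all functions (2) with $\|Q_0\|_{\mathcal H_{k_G}}\le R$, $\beta\in[0,B]$, and at most $T$ inputs. Its covering number $\mathcal N(\epsilon,B,R,G)$ is the least size of a subset of $\mathcal Q(B,R)$ that comes within $\epsilon$ of every member in sup norm.

**Theorem 1.** *Under Assumption 1, put $c=64Cp/(p-1)$. For all $\epsilon,B,R>0$,*

$$
\log\mathcal N(\epsilon,B,R,G)\le\Big(1+\frac p2\Big)\left[\Big(\frac{cR^2}{\epsilon^2|G|^p}\Big)^{\frac1{p-1}}+\Big(\frac{cB^2}{\epsilon^2|G|^p}\Big)^{\frac2{p-1}}\right].
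$$

This implies (1) with a constant depending only on $C$ and $p$, because the logarithmic factors in (1) are at least one. (As usual, those logarithms are read as zero when $\epsilon$ exceeds $R$ or $B$, respectively.)

The proof, given in Appendix A, exhibits a random function that lands within $\epsilon/2$ of each $Q\in\mathcal Q(B,R)$ with probability at least some $\rho>0$. It cannot do so simultaneously for two functions more than $\epsilon$ apart, so $\mathcal N\le1/\rho$.

### 4.3 Regret Bounds and Discussions

Following Yang et al. (2020, Theorem 4.2), Cioba et al. express the regret bound of KOVI, for suitable $B$ and $R$, through the quantity

$$
\Lambda=\sqrt{T\,\Gamma_{k_G}(T)\big(\Gamma_{k_G}(T)+\log\mathcal N(\epsilon,B,R,G)\big)}+T\epsilon .
$$

Our estimates recover the factor $1/|G|$ in its first term.

**Corollary 1.** *Let $\gamma$ and $L$ be the right-hand sides of Lemma 1 and Theorem 1 with $|G|$ replaced by $1$. Under Assumption 1,*

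$$
\Lambda\le\frac1{|G|}\sqrt{T\gamma(\gamma+L)}+T\epsilon .
$$

**Remarks.** Several steps of the earlier proofs disappear.

- They combine three nets, for $Q_0$, $\beta$ and $b$, and need separate lemmas for the first and last. Here one lemma is applied to two matrix shapes.
- They cover $b^2$ at scale $\epsilon^2$ and then take square roots. Here the truncated bonus has the form $\|Ax\|$, so the triangle inequality suffices.
- They invoke finite-dimensional covering estimates, which resolve all coordinates equally finely and so introduce the logarithms. Here each coordinate has its own tolerance, and the count reduces to the inequality $u^D/D!\le e^u$.

We also avoid a gap in the proof of Lemma 3 of Cioba et al. That proof writes $b^2=\sum_m\gamma_m\lambda_m\phi_m^2$, which treats the posterior covariance as diagonal in the Mercer basis. After one observation this covariance is $I-\Phi(z_1)\Phi(z_1)^\top/(\lambda+\|\Phi(z_1)\|^2)$, which is generally not diagonal. Our proof allows any covariance between $0$ and $I$.

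### 4.4 Limitations

As in the original theorem, the group enters only through the decay assumption. For a family of groups, one must check separately that $C$ does not grow with $|G|$. Corollary 1 compares upper bounds, and says nothing about the ratio of the actual regrets of two algorithms. We do not reprove the reduction from regret to $\Lambda$, and none of our proofs uses it.

## 5 CONCLUSION

The covering number bound for invariant kernels follows from one volume ratio in the operator-norm ball. The same computation controls the predictor and the bonus, and shows that neither needs a logarithmic factor. The argument uses only the decay of the feature coordinates, so it applies equally to kernels without symmetry.

## A Proof of Covering Number

For real $u>0$, let $\Phi_u(z)$ consist of the first $\lfloor u\rfloor$ coordinates of $\Phi(z)$. We regard $\mathbb R^{\lfloor u\rfloor}$ as a subspace of $\ell^2$. For every integer $j\ge1$,

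$$
\sum_{m\ge j}m^{-p}\le j^{-p}+\int_j^\infty x^{-p}\,dx\le\frac p{p-1}\,j^{1-p}.
$$

Taking $j=\lfloor u\rfloor+1>u$ and using Assumption 1 gives

$$
\|\Phi(z)-\Phi_u(z)\|\le\tau(u):=\Big(\frac{Cp}{p-1}\,|G|^{-p}u^{1-p}\Big)^{1/2}. \tag{3}
$$

**Lemma 2 (Guessing a Contraction).** *Let $\mathcal K$ be the set of $n\times\lfloor u\rfloor$ contractions, and let $W$ be uniformly distributed on $2\mathcal K$. For each $A\in\mathcal K$, with probability at least $e^{-(1+p/2)nu}$,*

$$
\|(W-A)\Phi_u(z)\|\le\tau(u)\qquad\text{for all }z\in\mathcal Z .
$$

If the matrices are empty, then $W=A=0$ and the statement is trivial.

**Proof of Theorem 1.** Define $u,v>0$ by $R\tau(u)=B\tau(v)=\epsilon/8$. The claimed bound is then exactly $\log\mathcal N\le(1+p/2)(u+v^2)$. Draw independent matrices $W$ and $W'$ as in Lemma 2, of sizes $1\times\lfloor u\rfloor$ and $\lfloor v\rfloor\times\lfloor v\rfloor$, and set

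$$
\widetilde Q(z)=\operatorname{clip}\big(R\,W\Phi_u(z)+B\,\|W'\Phi_v(z)\|\big).
$$

Fix $Q\in\mathcal Q(B,R)$, and let $F:\ell^2\to\mathbb R^t$ have rows $\Phi(z_1),\dots,\Phi(z_t)$. Since $K_t=FF^*$ and $k_t(z)=F\Phi(z)$, we have $b(z)^2=\langle\Phi(z),\Sigma\Phi(z)\rangle$, where

$$
\Sigma=I-F^*(FF^*+\lambda I)^{-1}F=(I+\lambda^{-1}F^*F)^{-1}.
$$

The last identity is checked by multiplying out, and shows that $0\preceq\Sigma\preceq I$. Hence

$$
Q(z)=\operatorname{clip}\big(R\,\langle w,\Phi(z)\rangle+B\,q(\Phi(z))\big),
$$

where $\|w\|\le1$ and $q(x)=(\beta/B)\langle x,\Sigma x\rangle^{1/2}$ is a seminorm with $q(x)\le\|x\|$.

Let $A$ be the row formed by the first $\lfloor u\rfloor$ entries of $w$. Let $A'$ be the square root of the leading $\lfloor v\rfloor\times\lfloor v\rfloor$ block of $(\beta/B)^2\Sigma$. Both are contractions, and they satisfy $\langle w,\Phi_u\rangle=A\Phi_u$ and $q(\Phi_v)=\|A'\Phi_v\|$.

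By (3), Lemma 2 and independence, the following hold at every $z$ with probability at least $\rho:=e^{-(1+p/2)(u+v^2)}$:

$$
\begin{aligned}
\big|\langle w,\Phi\rangle-W\Phi_u\big|&\le\|\Phi-\Phi_u\|+\|(A-W)\Phi_u\|\le2\tau(u),\\
\big|q(\Phi)-\|W'\Phi_v\|\big|&\le\|\Phi-\Phi_v\|+\|(A'-W')\Phi_v\|\le2\tau(v).
\end{aligned}
$$

Since $\operatorname{clip}$ is $1$-Lipschitz and $2R\tau(u)+2B\tau(v)=\epsilon/2$, we obtain

$$
\mathbb P\big(\|\widetilde Q-Q\|_\infty\le\epsilon/2\big)\ge\rho\qquad\text{for every }Q\in\mathcal Q(B,R).
$$

These events are disjoint for functions more than $\epsilon$ apart. A subset of $\mathcal Q(B,R)$ with pairwise distances greater than $\epsilon$ therefore has at most $1/\rho$ elements. A maximal such subset is an $\epsilon$-cover, so $\mathcal N\le1/\rho$. $\square$

**Proof of Lemma 2.** Put $D=\lfloor u\rfloor$ and $S=\operatorname{diag}\big((m/u)^{p/2}\big)_{m\le D}$. Since $S$ is a contraction, $A+\mathcal KS\subset2\mathcal K$. Right multiplication by $S$ acts on each of the $n$ rows separately, so comparing volumes gives

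$$
\mathbb P(W\in A+\mathcal KS)=\frac{(\det S)^n}{2^{nD}}=2^{-nD}\Big(\frac{D!}{u^D}\Big)^{np/2}\ge e^{-(1+p/2)nu},
$$

where we used $2^D\le e^u$ and $u^D/D!\le e^u$. On this event, Assumption 1 gives, for every $z$,

$$
\|(W-A)\Phi_u(z)\|^2\le\|S\Phi_u(z)\|^2\le D\cdot C(u|G|)^{-p}\le\tau(u)^2. \qquad\square
$$

## B Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** Fix $T$ inputs and put $a=(CT/\lambda)^{1/p}/|G|$. Let $F_D$ be the $T\times D$ matrix with rows $\Phi_D(z_i)$. The $m$-th diagonal entry of $I+\lambda^{-1}F_D^\top F_D$ is at most $1+(a/m)^p$. By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Thus

$$
\log\det(I+\lambda^{-1}F_DF_D^\top)=\log\det(I+\lambda^{-1}F_D^\top F_D)\le\sum_{m\ge1}\log\big(1+(a/m)^p\big)\le aI_p .
$$

The last step compares a sum of decreasing terms with its integral. Letting $D\to\infty$ gives $F_DF_D^\top\to K_T$ and proves the claim. $\square$

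**Proof of Corollary 1.** Lemma 1 gives $\Gamma_{k_G}(T)\le\gamma/|G|$. Since $p/(p-1)>1$, Theorem 1 gives $\log\mathcal N\le L/|G|$. Substitute both into the definition of $\Lambda$. $\square$

## C Eigenvalue Decay Alone Is Not Enough

This example explains the form of Assumption 1 and is not used in the proofs above. Take $\mathcal Z=[-1,1]$ with Lebesgue measure, $G=\{\pm1\}$, and the continuous inner product kernel

$$
k(z,z')=\sum_{j\ge1}j^{-2}(zz')^{4^j}=\sum_{j\ge1}f_j(z)f_j(z'),\qquad f_j(z)=z^{4^j}/j .
$$

Each $f_j$ is even, so $k_G=k$. The integral operator is $\sum_jf_j\otimes f_j$, and its first $m-1$ terms have total rank at most $m-1$. Therefore

$$
\lambda_m\le\sum_{j\ge m}\|f_j\|_{L^2}^2\le\sum_{j\ge m}4^{-j},
$$

and $\lambda_m=\mathcal O((m|G|)^{-p})$ for every $p$.

For $J\subset\{1,\dots,n\}$, the function $f_J=n^{-1/2}\sum_{j\in J}f_j$ has RKHS norm at most one. For large $n$ it takes values in $[0,1]$, so it belongs to $\mathcal Q(1,1)$, with $\beta=0$. Given $J\ne J'$, let $j$ be the smallest index at which they differ. Evaluating at the point $z>0$ with $z^{4^j}=1/2$ gives

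$$
\|f_J-f_{J'}\|_\infty\ge\frac1{j\sqrt n}\Big(\frac12-\sum_{r\ge1}2^{-4^r}\Big)\ge\frac14\,n^{-3/2}.
$$

For $\epsilon=n^{-3/2}/9$, these $2^n$ functions are more than $2\epsilon$ apart. Hence $\log\mathcal N(\epsilon,1,1,G)\ge(9\epsilon)^{-2/3}\log2$. With $p=9$, however, (1) would give $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$, which is a contradiction as $n\to\infty$.
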